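# Pattern Capacity of a Sparse Perceptron with the Best Binary Input Code

Claude

*Autonomous unpublished manuscript*

We determine how selective a perceptron can be when the binary code that feeds it is chosen optimally. The perceptron has $N$ inputs and must respond to $q=N^{\beta+o(1)}$ randomly selected stimuli, with $0<\beta<1$. The code is fixed before the selection is made. Without noise, the logarithm of the number of other stimuli that can be rejected is, to leading order, $(N/q)\ln\min(K,\sqrt q)$, where $K$ is the number of equally spaced strengths available to a synapse. Continuous synapses thus store $\frac12\log_2q$ bits each, compared with 0.72 for Gaussian inputs, and binary synapses store a full bit, compared with 0.69 in the Willshaw model. For continuous synapses that must keep a margin $\kappa\sqrt{N/q}$ against noise, with $\kappa\to0$, the result is $(N/2q)\ln\min(q,1/\kappa)$. Both formulas are proved by a construction and a matching bound that holds for every binary code.

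PACS numbers: 87.19.ll, 87.18.Sn

Many sensory neurons ignore almost everything presented to them. A Kenyon cell of the insect olfactory system, for example, responds to few odors although its inputs respond to many [1]. How far such selectivity can go depends on the synapses of the neuron and on the code in which earlier stages deliver the stimuli. Capacity calculations ordinarily optimize the synapses and take the inputs to be independent random variables. Here we optimize both.

Our starting point is the discriminator of Itskov and Abbott [2], a neuron with $N$ inputs $u$ and weights $w$ that fires when $w\cdot u\ge\theta$. It is tuned to $q$ selected stimuli and knows only the statistics of the others. For Gaussian inputs and $q\sim N^\beta$, they showed that it rejects $r$ further stimuli with $\ln r\simeq(1-\kappa)^2N/(2q)$, where $\kappa$ sets a safety margin against noise.

Because singling out $q$ stimuli among $r$ takes about $q\log_2r$ bits in this regime, we call $(q/N)\log_2r$ the information per synapse. For small $\kappa$ the Gaussian result is $1/(2\ln2)\approx0.72$ bits, which is also the sparse limit of Gardner's capacity [3]. With binary synapses, the Willshaw model [4] and the equivalent Bloom filter [5] reach $\ln2\approx0.69$ bits. These two numbers have long served as benchmarks for synaptic storage (see, e.g., [6]). We show that a change of binary code overcomes both, and we find the limits that replace them.

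Related questions have been studied for real-valued codes. Among $r$ Gaussian points, a typical set of $q$ spans a face of the convex hull up to $\ln r\simeq N/(2q)$ [7]. Cyclic polytopes allow unlimited $r$, but they need unlimited input precision and have vanishing margins [8]. If all $q$-sets must be separated with a margin, packing gives, in our normalization, $\ln r\lesssim(N/q)\ln(\sqrt q/\kappa)$ [9]. For $\kappa$ of order 1, $N$ of order $q\ln(r/q)$ is necessary and sufficient [10]. For binary codes, it is known from coin weighing that a sum of $q$ codewords can carry $\frac12\log_2q$ bits per coordinate [11,12]. That information is extracted by a search or by a decoder with many stages. Our problem is to make it available to a single threshold operation.

We define a code as any probability distribution $\mu$ on $\{0,1\}^N$. It may depend on $N$, $q$, and the type of synapse, but not on which stimuli are selected. The selected inputs $\xi^1,\ldots,\xi^q$ and all nonselected inputs are drawn independently from $\mu$. A learning rule, possibly randomized, sees the $\xi^i$ and chooses $w$ and $\theta$ with

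$$w\cdot\xi^i\ \ge\ \theta+\kappa\sqrt{N/q}\,|w|,\qquad i=1,\ldots,q. \tag{1}$$

If Gaussian noise of variance $\sigma^2$ is added to each component of a selected input, (1) says that the false-negative probability is at most $\frac12\mathrm{erfc}\sqrt{\kappa^2N/(2q\sigma^2)}$. Thus $\kappa$ has the same meaning as in Ref. [2], and $\kappa=0$ is the noiseless case.

The false-positive probability is $P_{\rm fp}=\mu\{u:w\cdot u\ge\theta\}$ for one nonselected stimulus and $P^{(r)}_{\rm fp}=1-(1-P_{\rm fp})^r$ for $r$ of them. Angular brackets denote averages over the selection and the rule. We write $\ln r_{\max}\simeq\Lambda$ if two statements hold for every $\delta>0$ as $N\to\infty$:

(i) some code and rule give $\langle P^{(r)}_{\rm fp}\rangle\to0$ when $\ln r\le(1-\delta)\Lambda$;

(ii) every code and rule give $\langle P^{(r)}_{\rm fp}\rangle\to1$ when $\ln r\ge(1+\delta)\Lambda$.

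We assume throughout that $\ln q/\ln N\to\beta$, with $0<\beta<1$, and prove two results. *For real weights and any sequence $0\le\kappa\to0$,*

$$\ln r_{\max}\simeq\frac{N}{2q}\,\ln\min\left(q,\frac1\kappa\right), \tag{2}$$

*where $1/0=\infty$. For $\kappa=0$ and weights restricted to $\{0,1,\ldots,K-1\}$, with any $K=K(N)\ge2$,*

$$\ln r_{\max}\simeq\frac Nq\,\ln\min\left(K,\sqrt q\right). \tag{3}$$

It suffices to show, for every $\delta>0$, that $P_{\rm fp}\le e^{-(1-\delta)\Lambda}$ can be achieved with probability tending to 1, and that $P_{\rm fp}\le e^{-(1+\delta)\Lambda}$ can be achieved only with probability tending to 0. When a construction fails, we set $w=0$ and $\theta=0$, so that (1) always holds. Both halves of the proof use the fact that a ball of radius $y\sqrt m$ in $\mathbb R^m$ contains at most

$$[5(1+y)]^m \tag{4}$$

integer points. Indeed, the unit cubes centered at these points lie in a ball of radius $(y+\frac12)\sqrt m$, whose volume is at most $[\sqrt{2\pi e}\,(y+\frac12)]^m$.

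To begin, we construct the code. Stimuli are divided at random into blocks, each containing few selected stimuli. For each block we build a small perceptron with integer inputs between 0 and $2L$. We then merge all of these into one perceptron with binary inputs, at almost no cost in the number of synapses.

Fix a small $\epsilon>0$. Below, $C$ and $c$ are positive constants that may depend on fixed parameters such as $\epsilon$, the constants in $O(\epsilon)$ are absolute, and $N$ is large. Set $k=\lceil\ln^2q\rceil$ and $n=\lceil(1+\epsilon)k\rceil$. Choose a prime $p$ with $p^2=[1+o(1)](1-\epsilon)^{-5}q/k$. For an integer $m$, put $\ell=\lceil\epsilon nm\rceil$ and $D=nm+2\ell$. We take the largest $m$ for which $dDp^2\le(1-\epsilon)N$, so that

$$m=[1-O(\epsilon)]\frac{N}{qd}. \tag{5}$$

The positive integers $d=N^{o(1)}$ and $L\le N$ are specified later. Note that $m$, $\ell$, and $p$ grow as powers of $N$, whereas $k$ and $n$ are of order $\ln^2N$.

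Within a block, a stimulus has an *address* $a\in\{\pm1\}^n$ and a *signature* $v$. The weights will be chosen by linear algebra so that each selected address retrieves its signature, as in the membership filters of Ref. [13]. To let a threshold compare signatures, we take them from a sphere in the integer lattice, following Behrend [14].

The mean of $|v|^2$ over $\{-L,\ldots,L\}^m$ is at least $mL^2/3$ and its maximum is $mL^2$, so at least one fifth of these vectors have $|v|^2\ge mL^2/6$. Hence there is a radius $R$, with $mL^2/6\le R^2\le mL^2$, for which the set $\mathcal S$ of these vectors with $|v|=R$ satisfies $|\mathcal S|\ge(2L)^m/(5mL^2)\ge L^m$. Signatures are drawn uniformly from $\mathcal S$.

We also assign to each address a vector $g_a\in\{\pm1\}^\ell$ such that $|g_a\cdot\mathbf 1|\le\ell^{2/3}$ and $|g_a\cdot g_{a'}|\le\ell^{2/3}$ for $a\ne a'$. Here $\mathbf 1$ is a vector of ones. Such vectors exist because, by Hoeffding's inequality, a random choice fails with probability at most $4^{n+1}\exp(-\ell^{1/3}/2)<1$. With $G_a=\mathbf 1+g_a$, the integer input is

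$$t(a,v)=\left(L\mathbf 1\mathbf 1^T+av^T,\ \ LG_a,\ \ G_a\right)\in\{0,\ldots,2L\}^D. \tag{6}$$

Its first part is an $n\times m$ array. Its third part is needed only for discrete synapses.

The vectors $G_a$ let us assign a separate bias to each selected address. Given distinct addresses $a_1,\ldots,a_k$ and numbers $|z_i|\le Z$, there is a vector $\gamma$ with

$$\begin{gathered}\gamma\cdot G_{a_i}=z_i,\qquad|\gamma\cdot G_a|\le4k\ell^{-1/3}Z\quad\text{for all other }a,\\ |\gamma|^2\le CZ^2/m,\qquad\|\gamma\|_\infty\le CZ/m.\end{gathered} \tag{7}$$

To see this, write $\gamma=\ell^{-1}\sum_ic_ig_{a_i}$. Because $G_a\cdot g_{a'}/\ell$ differs from $\delta_{aa'}$ by at most $2\ell^{-1/3}=o(1/k)$, the linear system for the $c_i$ has a solution with $|c_i|\le2Z$. This gives the bound at the other addresses. It also gives $|\gamma|^2\le8kZ^2/\ell$ and $\|\gamma\|_\infty\le2kZ/\ell$, and $\ell\ge\epsilon km$.

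Now draw $k$ independent uniform pairs $(a_i,v_i)$, and let $A$ and $V$ be the matrices with columns $a_i$ and $v_i$. Theorem 1.1 of Ref. [15] states that the smallest singular value of an $n\times k$ matrix of independent random signs is at most $x(\sqrt n-\sqrt{k-1})$ with probability at most $(Cx)^{n-k+1}+e^{-cn}$. Taking $x$ to be a small constant shows that this singular value is at least $c\sqrt n$, except with probability $2e^{-ck}$.

The set $\mathcal S$ is invariant under sign changes of the coordinates. Hoeffding's inequality therefore gives $|v_i\cdot v_j|\le R^2/k$ for all $i\ne j$, except with probability $k^2\exp[-m/(12k^2)]$. The operator norm of $V$ then obeys $\|V\|^2\le2R^2$. We call the list of $k$ pairs *regular* if these bounds on $A$ and $V$ hold. It is irregular with probability at most $e^{-ck}$, and a regular list has distinct addresses.

For every regular list there is a weight vector $W\in\mathbb R^D$ such that, for all $v\in\mathcal S$,

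$$\begin{aligned}W\cdot t(a_i,v)&=\Theta-\frac{|v-v_i|^2}{2R^2},\\ W\cdot t(a,v)&\le\Theta-1\quad\text{if }a\notin\{a_1,\ldots,a_k\},\\ |W|^2&\le\frac{C}{mL^2},\qquad\|W\|_\infty\le\frac C{mL},\end{aligned} \tag{8}$$

where $\Theta$ is a constant that does not depend on the list.

To construct $W$, give the first part of (6) the weights $U=A(A^TA)^{-1}V^T/R^2$. Then $a_i^TU=v_i^T/R^2$. At address $a_i$, replacing $v_i$ by $v$ thus changes the total input by $v_i\cdot(v-v_i)/R^2=-|v-v_i|^2/(2R^2)$. Because $\|U\|\le C/(\sqrt nR)$, the contribution $L\mathbf 1^TU\mathbf 1+a^TUv$ of this part is bounded in magnitude by a constant $C_1$ for every $(a,v)$. The squared entries of $U$ sum to at most $k\|U\|^2\le C/R^2$. Each entry is at most $(C/\sqrt n)(\sqrt kL)/R^2\le C/(mL)$ in magnitude, by the Cauchy-Schwarz inequality.

Set $\Theta=C_1+2$. Give the second part of (6) the weights $\gamma/L$, choosing the $z_i$ in (7) so that each pair $(a_i,v_i)$ receives total input $\Theta$. This requires only $Z=2C_1+2$. Every other address then receives at most $C_1+o(1)$. With zero weights on the third part, all of the relations (8) follow.

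We next convert the integers into binary inputs. Writing them in binary notation would multiply the number of synapses by $\log_2L$ and cancel the gain that we seek. Instead, we let all blocks share the same inputs. Arrange $p^2$ inputs as the points of the plane $\mathbb F_p^2$, and fix an ordered list of $\lfloor\epsilon p\rfloor$ directions. For a point $b$ and an integer $0\le t\le\epsilon p$, let $l_1(b),\ldots,l_t(b)$ be the lines through $b$ in the first $t$ directions. These lines meet only at $b$. Therefore the *star*

$$\chi(b,t)=\sum_{j=1}^t\mathbf 1_{l_j(b)}-t\,e_b \tag{9}$$

is a binary vector, where $\mathbf 1_l$ is the indicator of a line and $e_b$ that of the point $b$. (The same configuration of lines underlies majority-logic decoding [16].) Let $\mathcal V$ be the space of weight vectors $\omega$ that sum to zero along every line in the listed directions. For $\omega\in\mathcal V$, we have $\omega\cdot\chi(b,t)=-t\omega_b$. The star thus acts as an input of amplitude $t$ on the single synapse $b$. Only $\epsilon p^2$ or fewer linear constraints have been imposed, so $\dim\mathcal V\ge(1-\epsilon)p^2$.

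To control the size of the weights, we use restricted invertibility in the form proved by Spielman and Srivastava [17]. For a nonzero $J\times J$ matrix $\Pi$ with Frobenius norm $\|\Pi\|_F$, there is a set $I$ of at least $\lfloor(1-\epsilon)^2\|\Pi\|_F^2/\|\Pi\|^2\rfloor$ coordinates such that $|\Pi x|^2\ge\epsilon^2\|\Pi\|_F^2|x|^2/J$ for all $x$ supported on $I$.

Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Then $|I|\ge(1-\epsilon)^3p^2-1$, and the eigenvalues of the principal submatrix $\Pi_{II}$ are at least $\epsilon^2(1-\epsilon)$. Define $E=\Pi_I\Pi_{II}^{-1}$, where $\Pi_I$ consists of the columns indexed by $I$. For any $x\in\mathbb R^I$, the vector $Ex$ lies in $\mathcal V$, agrees with $x$ on $I$, and satisfies $|Ex|^2=x^T\Pi_{II}^{-1}x\le C|x|^2$.

The points of $I$ are our blocks. A stimulus has a uniformly random label $(b,a,v)\in I\times\{\pm1\}^n\times\mathcal S$. The number of selected stimuli in a block is binomial with mean $q/|I|\le(1-\epsilon)k$, so it exceeds $k$ with probability at most $e^{-ck}$. The learning rule fills each block up to exactly $k$ pairs with fictitious random ones. Equivalently, we draw an independent list of $k$ pairs for every block and assign initial segments of these lists to the selected stimuli. Because $p^2e^{-ck}\to0$, with probability tending to 1 no block overflows and every list is regular. Let $W^b$ be the weights (8) for block $b$.

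For real synapses, take $d=1$ and $L=\lfloor\epsilon p/2\rfloor$. The input vector $u$ consists of $D$ planes, with plane $j$ displaying $\chi(b,t_j(a,v))$. Any remaining inputs are zero. On plane $j$ we use the weights $-Ex$, where $x_b=W_j^b$. Then

$$w\cdot u=W^b\cdot t(a,v),\qquad|w|^2\le\frac{Cp^2}{mL^2}\le\frac{Cq}N. \tag{10}$$

Every selected stimulus receives input $\Theta$, so (1) holds with $\theta=\Theta-\kappa\sqrt{N/q}\,|w|\ge\Theta-C\kappa$. Because $\kappa\to0$, Eq. (8) shows that a stimulus evokes a response only if its address equals some $a_i$ in the list of its block and $|v-v_i|^2\le C\kappa mL^2$. Given $b$ and $a$, there is at most one such $i$. Using (4) and $|\mathcal S|\ge L^m$, we find

$$P_{\rm fp}\le\left[C\left(L^{-1}+\sqrt\kappa\right)\right]^m. \tag{11}$$

Here $L=q^{1/2-o(1)}$ and $m$ is given by (5). Since $\epsilon$ is arbitrary, the capacity (2) is attained.

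We now turn to discrete synapses. By leaving some strengths unused, we may assume that $K\le\sqrt q$. Set

$$d=\left\lceil\frac{\sqrt{\ln q}}{\ln K}\right\rceil,\qquad M=K^d,\qquad L=\lfloor M/k^3\rfloor.$$

Then $\ln M\ge\sqrt{\ln q}$, so $\ln k=o(\ln M)$. If $d=1$, then $L\le\sqrt q/k^3=o(p)$. If $d\ge2$, then $M\le\exp(2\sqrt{\ln q})=q^{o(1)}$.

The first step is to make the weights of a block integers. Let $\lambda=mL^2\ge R^2$, and round $\lambda W$ to the nearest integer vector. This changes the total input of any stimulus by at most $DL$. Use (7), with $Z=DL$, on the third part of (6) to cancel these changes exactly at the $k$ listed pairs. Then round these new weights too, which changes any total input by at most $\ell\le D$. The resulting integer vector $X$ satisfies $\|X\|_\infty\le CkL\le CM/k^2$ and

$$\begin{aligned}|X\cdot t(a_i,v_i)-\lambda\Theta|&\le D,\\ X\cdot t(a_i,v)-X\cdot t(a_i,v_i)&\le-\tfrac12|v-v_i|^2+\tfrac12n\sqrt m\,|v-v_i|,\\ X\cdot t(a,v)&\le\lambda(\Theta-1)+3DL\quad\text{for unlisted }a.\end{aligned} \tag{12}$$

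The middle line holds because only the first part of (6) depends on $v$. Its rounding error has norm at most $\frac12\sqrt{nm}$, and the array $a_i(v-v_i)^T$ has norm $\sqrt n\,|v-v_i|$.

Take the threshold $\lambda\Theta-D$, so that all listed pairs evoke a response. Unlisted addresses do not, because $D\le Ckm$ and $L/k\to\infty$. At a listed address, a response requires $|v-v_i|\le n\sqrt m+2\sqrt D\le Ck\sqrt m$. By (4) and (5), the false-positive probability of this test obeys

$$-\ln P_{\rm fp}\ge m\ln\frac{L}{Ck}=[1-O(\epsilon)]\frac Nq\ln K. \tag{13}$$

It remains to compute $X^b\cdot t(a,v)$, up to an additive constant, with binary inputs and weights in $\{0,\ldots,K-1\}$. Set $X^b=0$ for an irregular list, so that the $X^b$ are bounded, independent, and identically distributed. Let $M_0=\lfloor M/2\rfloor$, and expand in base $K$:

$$M_0-X^b_j=\sum_{\nu=0}^{d-1}K^\nu\omega_b^{j\nu},\qquad\omega_b^{j\nu}\in\{0,\ldots,K-1\}.$$

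We use one plane for each pair $(j,\nu)$. It displays $\chi(b,K^\nu t_j)$, which is allowed because $2LK^{d-1}=o(p)$. Its weights at the points $b\in I$ are the digits $\omega_b^{j\nu}$. We choose the weights outside $I$ so that all line sums in the listed directions are close to a number known in advance.

If $d\ge2$, give the points outside $I$ independent weights with the same distribution as those in $I$. By Hoeffding's inequality, a line sum is within $kK\sqrt p$ of its expectation, except with probability $2e^{-2k^2}$.

If $d=1$, let $\bar x$ be the expectation of $X_j^b$ and put $x_b=X_j^b-\bar x$. The real vector $(M_0-\bar x)\mathbf 1-Ex$ has the required integer values on $I$, and each of its line sums equals $p(M_0-\bar x)$. The rows of $E$ have bounded norm, and the $x_b$ are independent, centered, and bounded by $CK/k^2$. An entry of $Ex$ therefore exceeds $K/8$ in magnitude with probability at most $2e^{-ck^4}$. If no entry does, all of the weights lie in $[0,K-1]$. Round each noninteger weight independently to an adjacent integer, preserving its expectation. This moves a line sum by at most $k\sqrt p$, except with probability $2e^{-2k^2}$.

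All of the planes together contain at most $N$ points and $N$ listed lines, so these estimates hold simultaneously with probability tending to 1. Each plane thus has an integer $0\le h_{j\nu}\le2pK$, independent of the selection, such that $h_{j\nu}$ minus any of its line sums lies in $[0,\Delta]$. Here $\Delta=3k\sqrt p$ for $d=1$ and $\Delta=3kK\sqrt p$ for $d\ge2$.

To each line in the first $2LK^{d-1}$ directions we attach $\lceil\Delta/(K-1)\rceil$ auxiliary inputs, active exactly when that line is used in the displayed star. Their weights are chosen to bring the line sum up to $h_{j\nu}$. By (9), a star $\chi(b,t)$ and its auxiliary inputs then contribute $t(h_{j\nu}-\omega_b^{j\nu})$. The number of auxiliary inputs per plane is at most $2Lp+Cp^{3/2}$ for $d=1$ and $q^{o(1)}p^{3/2}$ for $d\ge2$. Both are $o(p^2)$.

Summing over the planes gives the total input

$$X^b\cdot t(a,v)+F(a,v),\qquad F(a,v)=\sum_jt_j(a,v)\Big(\sum_\nu K^\nu h_{j\nu}-M_0\Big). \tag{14}$$

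The integer $F$ does not depend on the selection, and $|F|\le F_0=10DLMp$. The code can therefore cancel it. We add $\lceil2F_0/(K-1)\rceil$ inputs of weight $K-1$ and $K$ inputs of weight 1, and activate a subset with total weight $F_0-F(a,v)$. This takes $o(Dp^2)+K=o(N)$ inputs, whether $d=1$ or $d\ge2$. All of the added inputs fit among the $\epsilon N$ that were held in reserve. The total input is now $X^b\cdot t(a,v)+F_0$. With $\theta=\lambda\Theta-D+F_0$, Eq. (13) applies, and the capacity (3) is attained.

We now prove that no code does better. There are three bounds, one each for $K$, $q$, and $\kappa$. In all three, $\mu$ is arbitrary and $\phi<1$ is a target value of $P_{\rm fp}$.

The bound for $K$ is the counting argument familiar for membership filters [18]. Weights in $\{0,\ldots,K-1\}$ define at most $(NK+1)K^N$ response sets on $\{0,1\}^N$. A set of measure at most $\phi$ contains all of the selected inputs with probability at most $\phi^q$. For $\phi=K^{-(1+\delta)N/q}$, the probability that any such set does so is at most $(NK+1)K^{-\delta N}\to0$.

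For real weights there are too many response sets to count in this way, so we classify the selections by their sums. Call a tuple of inputs *good* if it lies in a half-space of measure at most $\phi$. Let $f(j)$ be the maximum over $Y$ of the probability that $j$ independent inputs form a good tuple with sum $Y$, and let $f(0)=1$. We bound $f$ by an induction like that of the sunflower lemma [19].

Fix one good $j$-tuple with sum $Y$, and let $H$ be its half-space. Every $j$-tuple with sum $Y$ has its mean in $H$, and hence has at least one member in $H$. There are $j$ possible positions for that member. Once its value is fixed, the remaining members of a good tuple form a good $(j-1)$-tuple with a prescribed sum. Therefore $f(j)\le j\phi f(j-1)$, and $f(q)\le(q\phi)^q$.

The sum $Y=\sum_i\xi^i$ is an integer vector with $\langle|Y-\langle Y\rangle|^2\rangle\le qN$. For $\tau\ge1$, it lies within $\tau\sqrt{qN}$ of its mean, except with probability at most $\tau^{-2}$. By (4), the probability that the selected tuple is good is at most

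$$\tau^{-2}+(C\tau^2q)^{N/2}(q\phi)^q. \tag{15}$$

For $\phi=q^{-(1+\delta)N/(2q)}$ and $\tau=\ln q$, this tends to zero because $q=o(N)$. This is the bound for $q$, and it holds for every type of synapse.

For the last bound, let $\kappa>0$ and $\rho=\kappa\sqrt{N/q}$, and fix $0<\alpha<1$. Consider the $q$-tuples that have $|Y-\langle Y\rangle|\le\tau\sqrt{qN}$ and admit a pair $(w,\theta)$ satisfying (1) with $P_{\rm fp}\le\phi$. Fix one such pair for each tuple. Since $\phi<1$, the vector $w$ is nonzero, and we normalize it to $|w|=1$. Following an idea from the approximation of convex bodies [20], we associate with the tuple the point

$$z=\frac{Y-\langle Y\rangle}{\sqrt{qN}}+w,\qquad|z|\le2\tau.$$

Divide $\mathbb R^N$ into a grid of cubes of diameter $\sqrt{8\alpha\kappa}$, and put two tuples in the same class if their points lie in the same cube. By (4), there are at most $[C\tau^2/(\alpha\kappa)]^{N/2}$ classes. For tuples $\xi$ and $\xi'$ in one class, the inequality $4x\cdot y\le|x+y|^2$ gives

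$$(w-w')\cdot(Y-Y')\le\tfrac14\sqrt{qN}\,|z-z'|^2\le2\alpha q\rho. \tag{16}$$

Say that $\xi$ *covers* $\xi'$ if $w\cdot(Y-Y')\le\alpha q\rho$. By (16), of any two tuples in a class, at least one covers the other.

Fix a class. Let $\psi(j)$ be the largest conditional probability of belonging to it when the inputs at some $q-j$ positions are prescribed and the other $j$ are free. Suppose that $j\ge\alpha q$, that $\xi$ and $\xi'$ agree at the prescribed positions, and that $\xi$ covers $\xi'$. Then

$$\sum_{i\ \rm free}w\cdot\xi'^i\ \ge\ j(\theta+\rho)-\alpha q\rho\ \ge\ j\theta,$$

so a free member of $\xi'$ lies in the response set of $\xi$. The members of the class covered by a given $\xi$ thus have conditional probability at most $j\phi\psi(j-1)$.

On the other hand, if two members of the class with the prescribed values are drawn independently, the first covers the second with probability at least $\frac12$. Some $\xi$ therefore covers at least half of the conditional probability of the class. It follows that $\psi(j)\le2q\phi\,\psi(j-1)$ for $\alpha q\le j\le q$. There are at least $(1-\alpha)q$ such values of $j$, and $\psi\le1$. Provided that $2q\phi\le1$, the probability that any weights satisfy (1) with $P_{\rm fp}\le\phi$ is at most

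$$\tau^{-2}+\left(\frac{C\tau^2}{\alpha\kappa}\right)^{N/2}(2q\phi)^{(1-\alpha)q}. \tag{17}$$

Take $\phi=\kappa^{(1+\delta)N/(2q)}$ and $\tau=\ln(1/\kappa)$, and choose $\alpha$ so that $(1-\alpha)(1+\delta)>1$. Because $q\ln q=o(N)$ and $\kappa\to0$, we have $2q\phi\le1$, and (17) tends to zero. Together with the bound for $q$, this proves (2). The bounds for $q$ and $K$ prove (3).

The gain over Gaussian inputs comes from correlations among the inputs. A large star activates of order $p^2$ inputs, but their contributions cancel except for an amplitude of order $p=q^{1/2-o(1)}$ on one synapse. The neuron can then make use of the strength of that synapse to a precision of about one part in $\sqrt q$. Equation (3) shows that, to leading order, every bit of synaptic precision is usable up to this point and none beyond it.

The noiseless result also has a geometric form. Equation (8) remains valid for any sublist of a regular list, so for real weights the fictitious pairs can be omitted. Then $w\cdot u\le\Theta$ for all codewords, with equality only for the selected ones. Distinct labels give distinct codewords, because $\chi(b,t)$ determines $te_b$ and (6) determines $(a,v)$. We thus obtain 0/1 polytopes in $\mathbb R^N$ with $q^{[1-o(1)]N/(2q)}$ vertices in which almost every set of $q$ vertices is the vertex set of a face. For Gaussian polytopes the corresponding number is $e^{[1+o(1)]N/(2q)}$ [7].

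The derivation of (17) did not use the fact that the inputs are binary. It applies to any finite real code whose components have variance at most 1. When $1/q\le\kappa\to0$, such graded inputs therefore have no advantage over binary ones, to leading order.

Finally, these results concern randomly selected stimuli and do not guarantee the same performance for every selection. They are asymptotic, and the logarithmic factors in the construction make its approach to the limit slow. Noise has been treated only as an additive Gaussian perturbation of the selected inputs, and only for continuous synapses. The joint effect of noise and discrete synapses remains open, as does the question of how closely a biological circuit could approach these limits.

[1] J. Perez-Orive et al., Science **297**, 359 (2002).

[2] V. Itskov and L. F. Abbott, Phys. Rev. Lett. **101**, 018101 (2008).

[3] E. Gardner, J. Phys. A **21**, 257 (1988).

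[4] D. J. Willshaw, O. P. Buneman, and H. C. Longuet-Higgins, Nature **222**, 960 (1969).

[5] B. H. Bloom, Commun. ACM **13**, 422 (1970).

[6] A. M. Dubreuil, Y. Amit, and N. Brunel, PLoS Comput. Biol. **10**, e1003727 (2014); Y. Feng and N. Brunel, arXiv:2112.06711.

[7] D. L. Donoho and J. Tanner, J. Am. Math. Soc. **22**, 1 (2009).

[8] Z. Wang, H. Yin, L. Liu, H. Tong, Y. Song, G. Wong, and S. See, arXiv:2601.20844.

[9] O. Weller, M. Boratko, I. Naim, and J. Lee, arXiv:2508.21038.

[10] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy, arXiv:2605.23556.

[11] P. Erdős and A. Rényi, Publ. Math. Inst. Hung. Acad. Sci. **8**, 229 (1963); B. Lindström, Can. Math. Bull. **8**, 477 (1965); D. G. Cantor and W. H. Mills, Can. J. Math. **18**, 42 (1966).

[12] M. Hahn-Klimroth, R. van der Hofstad, N. Müller, and C. Riddlesden, arXiv:2312.14588, and references therein.

[13] M. Dietzfelbinger and R. Pagh, in *Automata, Languages and Programming, ICALP 2008* (Springer, Berlin, 2008), p. 385; E. Porat, in *Computer Science: Theory and Applications, CSR 2009* (Springer, Berlin, 2009), p. 263.

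[14] F. A. Behrend, Proc. Natl. Acad. Sci. U.S.A. **32**, 331 (1946).

[15] M. Rudelson and R. Vershynin, Commun. Pure Appl. Math. **62**, 1707 (2009).

[16] J. L. Massey, *Threshold Decoding* (MIT Press, Cambridge, MA, 1963).

[17] D. A. Spielman and N. Srivastava, Isr. J. Math. **190**, 83 (2012); the original theorem is due to J. Bourgain and L. Tzafriri, Isr. J. Math. **57**, 137 (1987).

[18] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman, in *Proceedings of the 10th ACM Symposium on Theory of Computing* (ACM, New York, 1978), p. 59.

[19] P. Erdős and R. Rado, J. London Math. Soc. **35**, 85 (1960).

[20] R. M. Dudley, J. Approx. Theory **10**, 227 (1974); E. M. Bronshtein and L. D. Ivanov, Sib. Math. J. **16**, 852 (1975).
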